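# Skew-symmetrically perturbed gradient descent is order-optimal among linear time-invariant methods under matrix curvature bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A skew-symmetric perturbation can speed up the gradient flow, but it has been unclear how much of this gain survives discretization. We answer this question for strongly convex functions on $\mathbb R^d$ whose curvature lies between two known positive definite matrices $A\preceq B$. Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $A^{-1}B$, and put $\kappa_i=1$ for $i>d$. We prove that the optimal worst-case convergence time of linear time-invariant first-order methods with $n\ge d$ state variables is, up to universal constants,
$$\max_{1\le i\le n}\sqrt{\kappa_i\,\kappa_{n+1-i}}.$$
It is attained, globally and for non-quadratic functions, by preconditioned gradient descent with a constant skew-symmetric perturbation and $n-d$ dummy variables. In particular, if half of the $\kappa_i$ are bounded, one fixed non-symmetric preconditioner reaches the accelerated order $\sqrt{\kappa_1}$ without momentum, whereas every fixed symmetric one needs order $\kappa_1$. When only bounds on the extreme eigenvalues and on $\operatorname{Tr}A^{-1}$ and $\operatorname{Tr}B$ are known and $d$ is even, we give a convergence time for a random perturbation. In high dimension, and with a constant slack in the trace bounds, this time is order-optimal among constant matrix steps.

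**Keywords:** Convex optimization, skew-symmetric matrices, acceleration, preconditioning, lower bounds

## 1. INTRODUCTION

Dynamics that are not gradient flows can converge faster than gradient flows. For a quadratic function with Hessian $H$, a suitable skew-symmetric perturbation raises the continuous-time rate from the smallest eigenvalue of $H$ to $\operatorname{Tr}H/d$ (Hwang et al., 1993; Lelièvre et al., 2013). Futami et al. (2021) brought this idea from sampling to strongly convex optimization. They found that the Euler discretization does not reliably improve on gradient descent (GD), and proposed an Euler–leapfrog scheme with $d$ auxiliary variables. The guarantee they state improves on GD by an unquantified amount.

Two questions remain. First, can the perturbation itself, without auxiliary variables, lower the order of the number of gradient evaluations? Eigenvalues of the perturbed Hessian do not settle this, because that matrix is non-normal and changes along the trajectory. Second, how does the perturbed dynamics compare with all other methods that keep the same number of variables?

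The second question is a known design problem. Gramlich et al. (2020, Problem 1) ask for a linear time-invariant method with a prescribed state dimension $n\ge d$ and a prescribed rate, for all functions with curvature between two given matrices. They give a semidefinite synthesis for $n\ge3d$. Their explicit method for $n=d$ is symmetrically preconditioned GD, whose convergence time has order $\kappa_1$. To our knowledge, the optimal order for general curvature bounds was unknown for $d\le n<2d$.

We solve this problem up to universal constants, for every $n\ge d$ and all positive definite curvature bounds. The solution is the Euler discretization of a skew-symmetrically perturbed gradient flow.

First, we give a Lyapunov criterion for GD with a non-symmetric step matrix. We use it to design a perturbation that pairs the worst-conditioned direction with the best-conditioned one, the second worst with the second best, and so on. The convergence time is the largest geometric mean of the condition numbers of a pair, although the objective may couple all coordinates nonlinearly.

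Second, we prove that no linear time-invariant method with the same state dimension has a better order. The coefficient matrices are arbitrary, and the constants do not depend on $d$ or $n$.

Finally, we treat a random perturbation, as Futami et al. advocated, for which no eigenvector needs to be known. Suppose that $mI\preceq A\preceq B\preceq MI$, and that the harmonic mean of the eigenvalues of $A$ and the arithmetic mean of those of $B$ have order $\mu$. In even dimension, the perturbation replaces the product $\frac M\mu\cdot\frac\mu m$ that governs GD by the sum $\frac M\mu+\frac\mu m$.

## 2. PRELIMINARIES

We introduce the function class and the class of methods. We write $\|v\|_A^2=v^\top Av$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbols $c_1,c_2,\dots$ denote positive universal constants.

### 2.1. Matrix curvature bounds

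For symmetric matrices $0\prec A\preceq B$, let $\mathcal F(A,B)$ be the set of differentiable $F:\mathbb R^d\to\mathbb R$ such that
$$\tfrac12\|y-x\|_A^2\le F(y)-F(x)-\nabla F(x)^\top(y-x)\le\tfrac12\|y-x\|_B^2\qquad\text{for all }x,y. \tag{1}$$
For twice differentiable $F$, this means $A\preceq\nabla^2F\preceq B$. We denote the minimizer by $x^*$ and the minimum by $F^*$.

Let $\kappa_1\ge\dots\ge\kappa_d\ge1$ be the eigenvalues of $A^{-1}B$, and set $\kappa_i=1$ for $i>d$. We fix an invertible matrix $V$ with
$$V^\top BV=I,\qquad V^\top AV=\operatorname{diag}(1/\kappa_1,\dots,1/\kappa_d). \tag{2}$$
For $n\ge d$, define
$$\chi_n=\max_{1\le i\le n}\sqrt{\kappa_i\,\kappa_{n+1-i}}. \tag{3}$$

### 2.2. Time-invariant methods and perturbed gradient descent

A *linear time-invariant method with $n$ states* is a recursion
$$\xi_{k+1}=E\xi_k-G\,\nabla F(C\xi_k),\qquad \xi_k\in\mathbb R^n, \tag{4}$$
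with fixed real matrices $E,G,C$. Examples are GD ($n=d$), the constant-parameter methods of Polyak and Nesterov ($n=2d$), and the Euler–leapfrog scheme ($n=2d$).

The method has *rate* $\rho\in(0,1)$ on a class if, for every $F$ in the class, there are $c_F<\infty$ and $\xi^*$ with $C\xi^*=x^*$ such that
$$\|\xi_k-\xi^*\|\le c_F\,\rho^k\|\xi_0-\xi^*\|\qquad\text{for all }\xi_0\text{ and }k. \tag{5}$$
We call $1/(1-\rho)$ the *convergence time*. Let $T_n(A,B)$ be its infimum over all methods with $n$ states on $\mathcal F(A,B)$.

Our algorithms have the special form
$$x_{k+1}=x_k-P\,\nabla F(x_k), \tag{6}$$
where $\Gamma=(P+P^\top)/2$ is positive definite. In the coordinates $\Gamma^{-1/2}x$, the step matrix is $I+J$ with $J^\top=-J$. Thus Eq. (6) is the Euler discretization of the perturbed flow $\dot x=-(I+J)\nabla F(x)$ in a fixed metric.

To use $n>d$ states, we add dummy variables $y\in\mathbb R^{n-d}$ and apply Eq. (6) to
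$$\tilde F(x,y)=F(x)+\tfrac12\|y\|^2,\qquad \tilde F\in\mathcal F(A\oplus I,\,B\oplus I). \tag{7}$$
This augmentation is the one used by Futami et al. (2021).

## 3. PROPOSED METHOD

We begin with a convergence criterion for Eq. (6). We then construct the perturbation, prove its optimality, and turn to random perturbations.

### 3.1. A convergence criterion for non-symmetric steps

The criterion asks that $P$ be close to a symmetric matrix as measured by $B$, and that $P^{-1}$ be close to a symmetric matrix as measured by $A^{-1}$. These symmetric matrices may be indefinite.

**Proposition 1** *Let $P$ be invertible, $Q=P^{-1}$, and $T>0$. Suppose that symmetric matrices $S$ and $R$ satisfy, for all $v$,*
$$S\preceq\tfrac12B^{-1},\qquad \|(P-S)v\|_B^2\le\tfrac16\,v^\top Pv, \tag{8}$$
$$R\preceq TA,\qquad \|(Q-R)v\|_{A^{-1}}^2\le T\,v^\top Qv. \tag{9}$$
*Then, for every $F\in\mathcal F(A,B)$ and every $x_0$, the iterates of Eq. (6) satisfy*
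$$F(x_k)-F^*\le6\,e^{-k/(4T)}\,(F(x_0)-F^*).$$

**Proof (Outline)** With $x^*=0$, $F^*=0$ and $g=\nabla F(x)$, we use
$$\mathcal L=F+\tfrac32\,g^\top Sg+\tfrac1{2T}\,x^\top Rx. \tag{10}$$
The second term absorbs the energy that the Euler step creates. The third term converts the motion along level sets into a decrease proportional to $F$. The full proof is in Appendix A. ■

### 3.2. Construction of the perturbation

The perturbation couples coordinate $i$ with coordinate $n+1-i$ in the basis of Eq. (2).

**Algorithm 1** Paired skew-symmetric gradient descent

1. Input $A,B$, an integer $n\ge d$, and $x_0$. Compute $V$ and the $\kappa_i$.
2. For $1\le i\le n$, set $r_i=\min\{1,\sqrt{\kappa_i/\kappa_{n+1-i}}\}$.
3. Let $J\in\mathbb R^{n\times n}$ have entries $J_{i,n+1-i}=\operatorname{sign}(n+1-2i)$, and zeros elsewhere.
4. Set $\hat P=\frac1{24}(\operatorname{diag}(r_1,\dots,r_n)+J)$ and $P=(V\oplus I)\hat P(V\oplus I)^\top$.
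5. Iterate $\xi_{k+1}=\xi_k-P\nabla\tilde F(\xi_k)$, where $\xi_k=(x_k,y_k)$ and $y_0=0$.

**Theorem 2** *For every $F\in\mathcal F(A,B)$, every $n\ge d$ and every $x_0$, Algorithm 1 satisfies*
$$F(x_k)-F^*\le6\exp\Big(-\frac{k}{384\,\chi_n}\Big)(F(x_0)-F^*).$$
*Moreover, $T_n(A,B)\le769\,\chi_n$.*

The proof is in Appendix B. To see why a geometric mean appears, consider a pair $i<j$. Coordinate $j$ serves as the momentum of coordinate $i$, with friction $r_j$, but its own curvature is uncertain. If that curvature is large, the pair can be overdamped, with a rate of order $1/(r_j\kappa_i)$. If it is small, the damping can be as weak as $r_j/\kappa_j$. Our choice of $r_j$ makes both equal to $1/\sqrt{\kappa_i\kappa_j}$.

### 3.3. Optimality

We next show that no other choice of $E,G,C$ improves the order in Theorem 2.

**Theorem 3** *If a method (4) with $n\ge d$ states has rate $\rho$ on the quadratic functions in $\mathcal F(A,B)$, then $1/(1-\rho)\ge\chi_n/400$. Consequently,*
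$$\frac{\chi_n}{400}\le T_n(A,B)\le769\,\chi_n. \tag{11}$$
*If the method is Eq. (6) applied to $\tilde F$ with a symmetric $P$, then $1/(1-\rho)\ge\kappa_1/2$ for every $n$.*

**Proof (Outline)** We consider the transfer function of the method on the quadratic with Hessian $A$. Stability under rank-one and rank-two changes of the Hessian bounds its derivatives at $z=\infty$ and $z=1$ in operator norm. These derivatives play the roles of $P$ and $P^{-1}$. With only $n$ states, they must be inverse to each other, after scaling, on a large subspace. A singular value inequality then produces the pairing $i\leftrightarrow n+1-i$. The full proof is in Appendix C, which also covers smooth nonlinear time-invariant updates. ■

**Corollary 4** *The quantity in Eq. (11) has the following properties.*

1. *Always $\chi_n\ge\sqrt{\kappa_1}$, with equality for $n\ge2d$.*
2. *Without dummy variables, $\chi_d\le\sqrt{\kappa_1\,\kappa_{\lfloor d/2\rfloor+1}}$.*
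3. *If $i\mapsto\log\kappa_i$ is convex on $\{1,\dots,d\}$, then $\chi_d=\sqrt{\kappa_1\kappa_d}$.*
4. *If $\kappa_1=\dots=\kappa_d=\kappa$, then $\chi_n=\kappa$ for all $d\le n<2d$.*

**Proof** The pair $(1,n)$ gives $\chi_n\ge\sqrt{\kappa_1}$. The larger index of every pair is at least $\lfloor n/2\rfloor+1$, which gives the rest of items 1 and 2. In item 3, the sequence $\log\kappa_i+\log\kappa_{d+1-i}$ is convex and so is largest at an endpoint. For item 4, take $i=d$. ■

Items 2 and 3 give classes on which momentum improves on a constant non-symmetric step by at most a constant factor. For example, $\chi_d=\sqrt{\kappa_1}$ for every power law $\kappa_i=(d/i)^p$. The same holds for $\kappa_i=\kappa^{(d-i)/(d-1)}$, although the median condition number is then about $\sqrt\kappa$.

### 3.4. Random perturbations and tuning of hyper-parameters

Algorithm 1 uses $A$ and $B$. Suppose now that we know only four numbers $0<m\le\mu_-\le\mu_+\le M$. We call a pair $(A,B)$ *admissible* if
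$$mI\preceq A\preceq B\preceq MI,\qquad \operatorname{Tr}A^{-1}\le d/\mu_-,\qquad \operatorname{Tr}B\le d\mu_+.$$
We set
$$\tau=\frac{\mu_+}m+\frac M{\mu_-}.$$

Let $d$ be even, $\delta\in(0,1)$, and $J_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. We draw an orthogonal skew-symmetric matrix $J$ once, in one of two ways.

- **Uniform.** Set $J=U(J_2\oplus\dots\oplus J_2)U^\top$, with $U$ Haar distributed on the orthogonal group. Put $K=c_1\log(2/\delta)$.
- **Fast.** For $d$ a power of two, set $J=O^\top(\bigoplus_l\epsilon'_lJ_2)O$. Here $O$ is the normalized Walsh–Hadamard matrix times $\operatorname{diag}(\epsilon_1,\dots,\epsilon_d)$, and all $\epsilon_i,\epsilon_l'$ are independent uniform signs. Put $K=c_1\delta^{-2}\log^4d$.

The fast matrix is stored in $3d/2$ bits and applied in $O(d\log d)$ operations.

**Theorem 5** *Let $d$ be even, let $J$ and $K$ be as above, and set $\eta=1/(6M)$ and $\alpha=\sqrt{M/(K\mu_+)}$. For each admissible pair $(A,B)$, the following holds with probability at least $1-\delta$. For all $F\in\mathcal F(A,B)$ and all $x_0$, the Euler scheme $x_{k+1}=x_k-\eta(I+\alpha J)\nabla F(x_k)$ satisfies*
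$$F(x_k)-F^*\le6\exp\Big(-\frac k{36K\tau}\Big)(F(x_0)-F^*).$$

The order $\tau$ cannot be improved by any distribution of constant step matrices, under the following assumptions.

**Theorem 6** *Assume $d\ge M/m$ and $\mu_+\ge4\mu_-$. Let $P$ be a random matrix and $T\ge1$. Suppose that, for each admissible pair, with probability at least $1/2$ the spectral radius of $I-PH$ is at most $1-1/T$ for all $A\preceq H\preceq B$. Then $T\ge c_2\tau$. If $P$ is almost surely symmetric, then $T\ge M/(2m)$.*

The proofs are in Appendices D and E.

## 4. DISCUSSION AND RELATED WORK

We compare our results with work on perturbed dynamics, algorithm synthesis, and momentum-free acceleration.

### 4.1. Relation to perturbation techniques

The optimal perturbations of Hwang et al. (1993) and Lelièvre et al. (2013) concern one known quadratic in continuous time, where a large perturbation has no cost. We count gradient evaluations and allow the Hessian to vary. The Euler scheme, the dummy variables and the use of a random $J$ follow Futami et al. (2021), but our proofs do not use their propositions. Ott (2026) gives analytic and empirical evidence that a skew-symmetric component helps preconditioned GD in linear regression.

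The function in Eq. (10) is of Lur'e type, like those of Gramlich et al. (2020). Its cross terms play the same role as in hypocoercivity (Villani, 2009).

### 4.2. Relation to algorithm synthesis and lower bounds

The model (4) is standard in the control-theoretic study of optimization (Lessard et al., 2016). For $n\ge2d$, the order $\sqrt{\kappa_1}$ is known. It is attained by Nesterov's method in the metric $B$. The matching lower bound is a gain-margin argument (Tannenbaum, 1980; Ugrinovskii et al., 2023), which we reuse in Appendix C. The new range in Eq. (11) is $d\le n<2d$.

Arjevani et al. (2016) proved a lower bound of order $\kappa^{1/p}$ for stationary methods that keep $p$ iterates, under structural assumptions on the coefficient matrices. Vernimmen et al. (2026) study memory measured in whole vectors, with scalar coefficients. Theorem 3 counts individual state variables and allows arbitrary matrices. Its rank condition resembles the coupling condition of reduced-order control (Gahinet and Apkarian, 1994), but it does not assume that a Lyapunov certificate exists.

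### 4.3. Relation to other momentum-free methods

Successive over-relaxation accelerates certain structured linear systems without momentum (Young, 1954). For general smooth strongly convex functions, silver step sizes give the order $\kappa^{0.786\ldots}$ (Altschuler and Parrilo, 2023). This exponent is optimal for predetermined nonnegative scalar steps in unrestricted dimension (Liu and Ye, 2026; Jeong and Hong, 2026). A single matrix step reaches the exponent $1/2$, but only under spectral conditions such as those of Corollary 4.

### 4.4. Limitations

Our lower bounds do not cover time-varying or adaptive methods. Our algorithms can match the order of Nesterov's method in the same metric, but do not surpass it. The number $n$ counts evolving variables only. The matrix $P$ of Algorithm 1 has at most two nonzero entries per row when $A$ and $B$ are diagonal, but is dense in general. We have not optimized the constants or run numerical experiments.

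## 5. EXAMPLES

We evaluate the bounds for the two kinds of objective considered by Futami et al. (2021).

### 5.1. Least squares

Let $F$ be quadratic with Hessian $H$, and take $A=B=H$. Suppose that the eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$ with $\kappa\ge9$, and that all but at most $d/\sqrt\kappa$ of them lie in $[1/2,2]$. Then we may take $\mu_-=1/3$ and $\mu_+=3$, so that $\tau=6\sqrt\kappa$. For even $d$ and fixed $\delta$, the Euler scheme with a uniform $J$ has convergence time $O(\sqrt\kappa)$. If both endpoints of the interval are eigenvalues, constant-step GD needs order $\kappa$.

For a Gaussian design matrix with more rows than columns, the mean eigenvalue is comparable to the largest one. Then $\tau$ has the order of $M/m$, and Theorem 5 promises no gain. This is consistent with the Euler experiments of Futami et al.

### 5.2. Logistic regression

Let
$$F(x)=\frac1N\sum_{l=1}^N\log(1+e^{-y_lz_l^\top x})+\frac m2\|x\|^2,\qquad \|z_l\|\le1,\quad y_l\in\{\pm1\}.$$
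We may take $A=mI$ and $B=mI+\frac1{4N}\sum_lz_lz_l^\top$. Since $\sum_{i\le d}(\kappa_i-1)\le1/(4m)$, Corollary 4 gives
$$\chi_d\le\sqrt{\kappa_1\Big(1+\frac1{2dm}\Big)}.$$
Thus, for every data set and every $m\ge1/d$, a constant step matrix has convergence time $O(\sqrt{\kappa_1})$. The classical fixed preconditioner $B^{-1}$ (Böhning and Lindsay, 1988) has worst-case time $\kappa_1$ on $\mathcal F(A,B)$.

## 6. CONCLUSION

Under known positive definite curvature bounds, we determined up to universal constants the optimal convergence time of linear time-invariant methods of every state dimension. A skew-symmetric perturbation of preconditioned GD attains it, and a symmetric step cannot improve on the order $\kappa_1$. A random perturbation gives a polynomial gain when the spectrum has a bulk far from both extremes. The exact optimal rate, and the corresponding question for indefinite curvature bounds, are not settled here.

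## References

N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1):302–322, 2009.

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17, 2016.

D. Böhning and B. G. Lindsay. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40(4):641–663, 1988.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

F. Futami, T. Iwata, N. Ueda, and I. Yamane. Skew-symmetrically perturbed gradient flow for convex optimization. In *Asian Conference on Machine Learning*, 2021.

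P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *International Journal of Robust and Nonlinear Control*, 4(4):421–448, 1994.

D. Gramlich, C. Ebenbauer, and C. W. Scherer. Convex synthesis of accelerated gradient algorithms for optimization and saddle point problems using Lyapunov functions. arXiv:2006.09946, 2020.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Annals of Applied Probability*, 3(3):897–913, 1993.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

R. Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133(5):1273–1282, 2005.

T. Lelièvre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *Journal of Statistical Physics*, 152(2):237–274, 2013.

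L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.

M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, 1981.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. Ott. Context collapse: In-context learning and model collapse. arXiv:2601.00923, 2026.

A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32(1):1–16, 1980.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

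P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: Identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611, 2026.

C. Villani. Hypocoercivity. *Memoirs of the American Mathematical Society*, 202(950), 2009.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.

## Appendix A. Proof of Proposition 1

Assume $x^*=0$ and $F^*=0$. Consider one step from $x$, write $g=\nabla F(x)$, and let $\Delta$ denote the change of a quantity over this step. Then $\Delta x=-Pg$ and $g=-Q\Delta x$. Put $X=P-S$, $Y=Q-R$, and
$$e=g^\top Pg=\Delta x^\top Q\,\Delta x\ge0,\qquad q=\Delta g^\top\Delta x.$$
Eq. (1) has the following standard consequences (Nesterov, 2004, Section 2.1):
$$\|x\|_A^2\le2F,\qquad \|g\|_{B^{-1}}^2\le2F,\qquad 2F+\|x\|_A^2\le2g^\top x,$$
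$$\|\Delta x\|_A^2\le q,\qquad \|\Delta g\|_{B^{-1}}^2\le q.$$

**Decrease of $\mathcal L$.** By convexity,
$$\Delta F\le(g+\Delta g)^\top\Delta x=q-e. \tag{12}$$

By Eq. (8), we have $2|\Delta g^\top Xg|\le2\sqrt{qe/6}\le q/2+e/3$ and $\Delta g^\top S\Delta g\le q/2$. Since $\Delta g^\top Pg=-q$,
$$\Delta(g^\top Sg)=2\Delta g^\top Pg-2\Delta g^\top Xg+\Delta g^\top S\Delta g\le-q+\tfrac e3. \tag{13}$$

By Eq. (9), we have $2|x^\top Y\Delta x|\le\|x\|_A^2+Te$ and $\Delta x^\top R\Delta x\le Tq$. Since $Q\Delta x=-g$,
$$\Delta(x^\top Rx)=-2x^\top g-2x^\top Y\Delta x+\Delta x^\top R\Delta x\le-2F+T(e+q). \tag{14}$$

Add Eqs. (12)–(14) with weights $1$, $3/2$ and $1/(2T)$. The terms in $e$ and $q$ cancel, which leaves $\Delta\mathcal L\le-F/T$.

**Comparison of $\mathcal L$ with $F$.** The first conditions in Eqs. (8) and (9) give $g^\top Sg\le F$ and $x^\top Rx\le2TF$. The second conditions give
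$$g^\top Sg\ge e-\|g\|_{B^{-1}}\sqrt{e/6}\ge-\tfrac1{24}\|g\|_{B^{-1}}^2\ge-\tfrac1{12}F,$$
$$x^\top Rx\ge x^\top Qx-\|x\|_A\sqrt{T\,x^\top Qx}\ge-\tfrac T4\|x\|_A^2\ge-\tfrac T2F.$$
Hence $\frac58F\le\mathcal L\le\frac72F$. It follows that $\mathcal L_{k+1}\le e^{-2/(7T)}\mathcal L_k$, and therefore $F(x_k)\le\frac{28}5e^{-2k/(7T)}F(x_0)$. ■

## Appendix B. Proof of Theorem 2

After the change of variables $V\oplus I$, the function $\tilde F$ belongs to $\mathcal F(\hat A,I)$ with $\hat A=\operatorname{diag}(1/\kappa_1,\dots,1/\kappa_n)$, and the step matrix is $\hat P$. We verify Eqs. (8) and (9) with $T=96\chi_n$. All matrices involved are block diagonal with respect to the pairs $\{i,n+1-i\}$, so it suffices to treat one block. Put $h=1/24$.

Let $i<j=n+1-i$. Write $r=\sqrt{\kappa_j/\kappa_i}\le1$, $\chi=\sqrt{\kappa_i\kappa_j}\le\chi_n$, and $w=1/(h(1+r))\le24$. The block of $\hat P$ and its inverse are
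$$P=h\begin{pmatrix}1&1\\-1&r\end{pmatrix},\qquad Q=w\begin{pmatrix}r&-1\\1&1\end{pmatrix}.$$
We choose
$$S=h\begin{pmatrix}1&1\\1&r\end{pmatrix},\qquad R=w\begin{pmatrix}r&-1\\-1&1\end{pmatrix}.$$

Then $S\preceq2hI\preceq\frac12I$, and
$$\|(P-S)v\|^2=4h^2v_1^2=\tfrac h6v_1^2\le\tfrac16v^\top Pv.$$
This proves Eq. (8). Next, $r\kappa_i=\chi$ and $\kappa_j=r\chi$. On this block we therefore have
$$\hat A^{-1/2}R\hat A^{-1/2}=w\chi\begin{pmatrix}1&-1\\-1&r\end{pmatrix}\preceq48\chi I,$$
$$\|(Q-R)v\|_{\hat A^{-1}}^2=4w^2\kappa_jv_1^2=4w\chi\cdot wrv_1^2\le96\chi\,v^\top Qv.$$
This proves Eq. (9).

If $n$ is odd, the middle index $i$ forms a block $P=h$, and $\kappa_i\le\chi_n$. There we take $S=h$ and $R=24\le T/\kappa_i$.

Proposition 1 now applies to $\tilde F$ from every initial state. The first claim follows from $F(x_k)\le\tilde F(\xi_k)$ and $y_0=0$. Since $\tilde F-F^*$ is comparable to $\|\xi-(x^*,0)\|^2$, Eq. (5) holds with $\rho=e^{-1/(768\chi_n)}$. The recursion has the form (4), and $1/(1-\rho)\le1+768\chi_n\le769\chi_n$. ■

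## Appendix C. Proof of Theorem 3

### C.1. Two lemmas on analytic functions

Let $\mathbb D$ be the open unit disc. The first lemma is classical.

**Lemma 1** *Let $f=\sum_jf_j\zeta^j$ be analytic on $\mathbb D$, with $f_0\ge0$ and $1+tf(\zeta)\ne0$ for all $t\in[0,1]$ and $\zeta\in\mathbb D$. Put $b=1+f_0$. Then*
$$|f_1|\le4b,\qquad |f_2|\le8b,\qquad |1+f(\zeta)|\le b\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^2.$$

**Proof** The function $1+f$ omits $(-\infty,0]$. Thus $1+f=b\psi^2$, where $\psi$ is analytic, $\operatorname{Re}\psi>0$ and $\psi(0)=1$. By Carathéodory's lemma, all further Taylor coefficients of $\psi$ have modulus at most $2$. The three bounds follow. ■

The second lemma is a matrix version whose constant does not depend on the size. It also controls the skew-symmetric part, which rank-one tests cannot detect.

**Lemma 2** *Let $Z:\mathbb D\to\mathbb C^{p\times p}$ be analytic, with $Z(0)=\gamma I$, $\gamma\ge0$, and $N=Z'(0)$ real. Suppose that $\det(I+DZ(\zeta))\ne0$ for all $\zeta\in\mathbb D$ and all real symmetric $0\preceq D\preceq I$. Then $\|N\|\le10(1+\gamma)$.*

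**Proof** Put $b=1+\gamma$, and write $Z_{uv}=u^\top Zv$ and $N_{uv}=u^\top Nv$. For a real unit vector $u$, the choice $D=tuu^\top$ shows that Lemma 1 applies to $Z_{uu}$. Hence the symmetric part $N_s$ of $N$ has norm at most $4b$.

Let $u,v$ be real and orthonormal. For $D=uu^\top+tvv^\top$,
$$\det(I+DZ)=(1+Z_{uu})(1+tf),\qquad f=Z_{vv}-\frac{Z_{uv}Z_{vu}}{1+Z_{uu}}.$$
Since $Z_{uv}(0)=Z_{vu}(0)=0$, we have $f(0)=\gamma$, and Lemma 1 applies to $f$. The coefficient of $\zeta^2$ in $Z_{vv}-f$ is $N_{uv}N_{vu}/b$. Hence $|N_{uv}N_{vu}|\le16b^2$.

Let $N_a=N-N_s$. Then
$$(u^\top N_av)^2=(u^\top N_sv)^2-N_{uv}N_{vu}\le32b^2.$$
The norm of a nonzero real skew-symmetric matrix is attained on an orthonormal pair. Therefore $\|N\|\le(4+4\sqrt2)b\le10b$. ■

### C.2. The transfer function

By the change of variables in Eq. (2), we may assume $B=I$ and $A=\operatorname{diag}(1/\kappa_i)$. Put $T=1/(1-\rho)$ and $\Phi_H=E-GHC$.

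Apply the method to $F(x)=\frac12(x-x^*)^\top H(x-x^*)$ with $A\preceq H\preceq B$. Taking $\xi_0=\xi^*$ in Eq. (5) shows that $\xi^*$ is a fixed point. Thus $\xi_k-\xi^*=\Phi_H^k(\xi_0-\xi^*)$, and $\Phi_H$ has spectral radius at most $\rho$. In particular,
$$W(z)=C(zI-\Phi_A)^{-1}G$$
is analytic for $|z|>\rho$, and $W(z)=CG/z+O(z^{-2})$ at infinity.

For $H=A$, the fixed-point equation reads $(I-\Phi_A)\xi^*=GAx^*$. Since $C\xi^*=x^*$ and $x^*$ is arbitrary,
$$W(1)=A^{-1}. \tag{15}$$
Sylvester's determinant identity gives
$$\det\big(I+(H-A)W(z)\big)=\frac{\det(zI-\Phi_H)}{\det(zI-\Phi_A)}\ne0\qquad(|z|>\rho,\ A\preceq H\preceq B). \tag{16}$$

Fix $i\le j$ with $i+j=n+1$. We must show that $\sqrt{\kappa_i\kappa_j}\le400T$.

### C.3. The case $\kappa_j<2$

Let $e_1$ be the first coordinate vector and $f(\zeta)=(1-1/\kappa_1)\,e_1^\top W(\rho/\zeta)e_1$. By Eq. (16) with $H=A+t(1-1/\kappa_1)e_1e_1^\top$, Lemma 1 applies to $f$, with $f(0)=0$. By Eq. (15), $1+f(\rho)=\kappa_1$. Hence
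$$\sqrt{\kappa_1}\le\frac{1+\rho}{1-\rho}\le2T,$$
and $\sqrt{\kappa_i\kappa_j}\le\sqrt{2\kappa_1}\le3T$.

### C.4. The case $\kappa_j\ge2$

Let $p$ be the number of indices $l$ with $\kappa_l\ge2$, so that $i\le j\le p\le d$. Let $\Pi\in\mathbb R^{d\times p}$ consist of the first $p$ coordinate vectors. Define
$$A_p=\Pi^\top A\Pi,\qquad \Lambda=(I-\Phi_A)^{-1},\qquad P_0=\Pi^\top CG\Pi,\qquad \Sigma=\Pi^\top C\Lambda^2G\Pi.$$

**Bound at infinity.** For $0\preceq D\preceq I$, the matrix $A+\frac12\Pi D\Pi^\top$ lies between $A$ and $B$, because $A_p\preceq\frac12I$. By Eq. (16), Lemma 2 applies to $Z(\zeta)=\frac12\Pi^\top W(1/\zeta)\Pi$ with $\gamma=0$. This gives
$$\|P_0\|\le20. \tag{17}$$

**Bound at one.** The matrix $A+\Pi A_p^{1/2}DA_p^{1/2}\Pi^\top$ also lies between $A$ and $B$. Moreover, $|1+\zeta/T|>\rho$ for $\zeta\in\mathbb D$. Hence Lemma 2 applies to
$$Z(\zeta)=A_p^{1/2}\Pi^\top W(1+\zeta/T)\,\Pi A_p^{1/2},$$
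with $\gamma=1$ by Eq. (15). Since $W'(1)=-C\Lambda^2G$, we obtain
$$\|A_p^{1/2}\Sigma A_p^{1/2}\|\le20T. \tag{18}$$

**Rank condition.** By Eq. (15),
$$\begin{pmatrix}P_0&A_p^{-1}\\A_p^{-1}&\Sigma\end{pmatrix}=\begin{pmatrix}\Pi^\top C\\\Pi^\top C\Lambda\end{pmatrix}\begin{pmatrix}G\Pi&\Lambda G\Pi\end{pmatrix}.$$
This $2p\times2p$ matrix factors through $\mathbb R^n$. Its kernel therefore has dimension at least $2p-n$, and $1\le2p-n\le p$.

A kernel vector $(u,v)$ satisfies $v=-A_pP_0u$ and $u=A_p\Sigma A_pP_0u$. So $A_p\Sigma A_pP_0$ is the identity on a subspace of dimension at least $2p-n$. With singular values in decreasing order, this yields
$$\sigma_{2p-n}(A_p\Sigma A_pP_0)\ge1.$$

**Conclusion.** We use the inequality $\sigma_{a+b-1}(XY)\le\sigma_a(X)\sigma_b(Y)$ (Horn and Johnson, 1991, Theorem 3.3.16). Take $a=p+1-i$ and $b=p+1-j$. Then
$$a+b-1=2p-n,\qquad \sigma_a(A_p^{1/2})=\kappa_i^{-1/2},\qquad \sigma_b(A_p^{1/2})=\kappa_j^{-1/2}.$$
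By Eqs. (17) and (18),
$$1\le\sigma_a(A_p^{1/2})\,\|A_p^{1/2}\Sigma A_p^{1/2}\|\,\sigma_b(A_p^{1/2})\,\|P_0\|\le\frac{400\,T}{\sqrt{\kappa_i\kappa_j}}.$$
Thus $T\ge\chi_n/400$. Together with Theorem 2, this proves Eq. (11).

### C.5. Symmetric steps

Let $P$ be symmetric, and put $\tilde A=A\oplus I$ and $\tilde B=B\oplus I$. For $\tilde H\in\{\tilde A,\tilde B\}$, the matrix $P\tilde H$ is similar to the symmetric matrix $\tilde H^{1/2}P\tilde H^{1/2}$. Its eigenvalues must lie in $[1-\rho,1+\rho]$. Hence
$$(1-\rho)\tilde A^{-1}\preceq P\preceq(1+\rho)\tilde B^{-1},$$
which gives $\kappa_1\le(1+\rho)/(1-\rho)\le2T$. ■

**Remark (nonlinear updates).** Consider $\xi_{k+1}=\Theta(\xi_k,\nabla F(c(\xi_k)))$ with $C^1$ maps $\Theta$ and $c$. Suppose that a $C^1$ map $s$ satisfies $c(s(x))=x$ and $\Theta(s(x),0)=s(x)$. Suppose also that Eq. (5) holds near $\xi^*=s(0)$ for every quadratic $\frac12x^\top Hx$ in the class.

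Let $(E,G,C)$ be the linearization at $s(0)$. Differentiating Eq. (5) bounds the spectral radius of $\Phi_H$ by $\rho$. Differentiating the identities for $s$ gives $Es'(0)=s'(0)$ and $Cs'(0)=I$. Thus $(I-\Phi_A)s'(0)=GA$, and Eq. (15) follows. The bound $1/(1-\rho)\ge\chi_n/400$ therefore holds for these methods too.

## Appendix D. Proof of Theorem 5

For $D\succ0$ and skew-symmetric $J$, define
$$\Psi_D(J)=\int_0^\infty e^{-tD^{-1}}Je^{-tD^{-1}}\,dt.$$
This matrix is skew-symmetric and solves $D^{-1}\Psi+\Psi D^{-1}=J$. In an orthonormal eigenbasis of $D$ with eigenvalues $s_i$, its entries are $\frac{s_is_j}{s_i+s_j}J_{ij}$.

### D.1. A random matrix estimate

**Lemma 3** *If $c_1$ is large enough, then for either distribution in Section 3.4 and every fixed $D\succ0$,*
$$\Pr\Big(2\|\Psi_D(J)\|>\sqrt{K/d}\;\|D\|_F\Big)\le\delta/2.$$

**Proof for the uniform matrix.** We compare $J$ with a Gaussian matrix, following an idea of Marcus and Pisier (1981). Let $\Omega$ be skew-symmetric, with independent standard Gaussian entries above the diagonal. Its law is invariant under orthogonal conjugation. We may therefore realize it as $U(\bigoplus_l\omega_lJ_2)U^\top$, where the $\omega_l\ge0$ are exchangeable and independent of $U$. Then $\mathbb E[\Omega\mid U]=\bar\omega J$, with $\bar\omega=\mathbb E\omega_1$.

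Computing the expected traces of $\Omega^\top\Omega$ and its square gives $\mathbb E\omega_1^2=d-1$ and $\mathbb E\omega_1^4=(d-1)(2d-1)$. By Hölder's inequality,
$$\bar\omega\ge\frac{(\mathbb E\omega_1^2)^{3/2}}{(\mathbb E\omega_1^4)^{1/2}}=\frac{d-1}{\sqrt{2d-1}}\ge\frac{\sqrt d}3.$$

By invariance, assume that $D$ is diagonal. Latała (2005) proved that a matrix $X$ with independent centered entries satisfies
$$\mathbb E\|X\|\le c_3\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$
Apply this to the upper triangle of $\Psi_D(\Omega)$. The standard deviations are at most $\min(s_i,s_j)$, and $\min(s_i,s_j)^4\le s_i^2s_j^2$. Hence $\mathbb E\|\Psi_D(\Omega)\|\le c_4\|D\|_F$.

The norm $\|\Psi_D(\Omega)\|$ is a $\|D\|$-Lipschitz function of the independent entries. Jensen's inequality and Gaussian concentration give, for $\lambda>0$,
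$$\mathbb Ee^{\lambda\bar\omega\|\Psi_D(J)\|}\le\mathbb Ee^{\lambda\|\Psi_D(\Omega)\|}\le\exp\big(\lambda c_4\|D\|_F+\lambda^2\|D\|^2/2\big).$$
Thus, with probability at least $1-\delta/2$,
$$\|\Psi_D(J)\|\le3\big(c_4+\sqrt{2\log(2/\delta)}\big)\|D\|_F/\sqrt d.$$

**Proof for the fast matrix.** We use the randomized Hadamard transform as in Ailon and Chazelle (2009). Let $Z_l$ be fixed $d_1\times d_2$ matrices, and put
$$\nu=\max\Big\{\Big\|\sum_lZ_lZ_l^\top\Big\|,\Big\|\sum_lZ_l^\top Z_l\Big\|\Big\}.$$
By Tropp (2015, Theorem 4.1.1), the sum $Z=\sum_l\epsilon_lZ_l$ with independent uniform signs satisfies
$$\mathbb E\|Z\|\le\sqrt{2\nu\log(d_1+d_2)},\qquad \Pr(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2\nu)}. \tag{19}$$

Fix a symmetric $X$, and let $y_1^\top,\dots,y_d^\top$ be the rows of $OX$. Each $y_i$ is a sum of this type with $\nu=\|X\|_F^2/d$. By a union bound, $y_{\max}=\max_i\|y_i\|$ satisfies $\mathbb Ey_{\max}\le c_5\sqrt{(\log d)/d}\,\|X\|_F$.

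Next, $XJX=\sum_l\epsilon_l'Z_l$, where the matrices $Z_l=y_{2l-1}y_{2l}^\top-y_{2l}y_{2l-1}^\top$ are skew-symmetric and
$$\sum_lZ_l^\top Z_l\preceq2y_{\max}^2\sum_iy_iy_i^\top=2y_{\max}^2X^2.$$
Applying Eq. (19) conditionally on $O$ gives
$$\mathbb E\|XJX\|\le c_6\log d\;\|X\|\,\|X\|_F/\sqrt d.$$

Put $t_0=\|D\|_F/\sqrt d$ and $X_t=e^{-tD^{-1}}$. We have $\|X_t\|\le e^{-t/(t_0\sqrt d)}\le1$ and $\|X_t\|_F\le\|D\|_F/t$. Splitting the integral at $t_0$ gives
$$\mathbb E\|\Psi_D(J)\|\le t_0+c_6t_0\log d\int_{t_0}^\infty e^{-t/(t_0\sqrt d)}\frac{dt}t\le c_7t_0\log^2d.$$
Markov's inequality finishes the proof. ■

### D.2. Verification of the criterion

Put $N_D=2D^{-1}\Psi_D(J)$. Then $N_D-N_D^\top=2J$, so $J-N_D$ is symmetric. Let $N_+$ and $N_-$ correspond to $D=B^{1/2}$ and $D=A^{-1/2}$. By Lemma 3, with probability at least $1-\delta$,
$$\|N_+v\|_B^2\le K\mu_+\|v\|^2,\qquad \|N_-v\|_{A^{-1}}^2\le\frac K{\mu_-}\|v\|^2\qquad\text{for all }v.$$
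We work on this event, which does not depend on $F$ or $x_0$.

Let $P=\eta(I+\alpha J)$, and let $S=P-\eta\alpha N_+$, which is symmetric. Then
$$\|(P-S)v\|_B^2\le\eta^2M\|v\|^2=\tfrac16v^\top Pv.$$
Using $\|v\|^2\le M\|v\|_{B^{-1}}^2$, we also have
$$v^\top Sv\le\eta\|v\|^2+\eta\sqrt M\,\|v\|\,\|v\|_{B^{-1}}\le\tfrac13\|v\|_{B^{-1}}^2.$$
Thus Eq. (8) holds.

Since $J^2=-I$, we have $Q=w(I-\alpha J)$ with $w=1/(\eta(1+\alpha^2))$. The matrix $R=Q+w\alpha N_-$ is symmetric. Define
$$T_1=\frac wm\le\frac{6K\mu_+}m,\qquad T_2=\frac{w\alpha^2K}{\mu_-}\le\frac{6KM}{\mu_-}.$$
Then
$$v^\top Qv=w\|v\|^2\le T_1\|v\|_A^2,\qquad \|(Q-R)v\|_{A^{-1}}^2\le T_2\,v^\top Qv.$$
It follows that
$$v^\top Rv\le(T_1+\sqrt{T_1T_2})\|v\|_A^2\le\tfrac32(T_1+T_2)\|v\|_A^2.$$
Hence Eq. (9) holds with $T=9K\tau$, and Proposition 1 proves the theorem. ■

## Appendix E. Proof of Theorem 6

**The term $M/\mu_-$.** Since $T\ge1$, we may assume $M\ge2\mu_-$. For a unit vector $v$, consider
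$$A=\mu_-I,\qquad B_v=\mu_-I+(M-\mu_-)vv^\top.$$
This pair is admissible, because $\operatorname{Tr}B_v\le d\mu_-+M\le2d\mu_-$. By Fubini's theorem, some realization of $P$ has the assumed spectral property for a set of $v$ of spherical measure at least $1/2$. Fix this realization.

All eigenvalues of $\mu_-P$ have real part at least $1/T$, so
$$\operatorname{Tr}P\ge\frac d{\mu_-T}. \tag{20}$$
Define $W$ as in Appendix C.2, with $E=C=I$ and $G=P$. For each $v$ in the set above, the determinant identity in Eq. (16) shows that Lemma 1 applies to $(M-\mu_-)v^\top W(1/\zeta)v$. Hence
$$|v^\top Pv|\le\frac4{M-\mu_-}\le\frac8M.$$

Let $g$ be a standard Gaussian vector and $f=g^\top Pg$. Since $\Pr(\|g\|^2>4d)\le1/4$, we have $\Pr(|f|\le32d/M)\ge1/4$. The inequality of Carbery and Wright (2001) states that a nonzero polynomial $f$ of degree at most two in Gaussian variables satisfies
$$\Pr\big(|f|\le\epsilon(\mathbb Ef^2)^{1/2}\big)\le c_8\sqrt\epsilon\qquad(\epsilon>0).$$
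Therefore $\operatorname{Tr}P=\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le c_9d/M$. With Eq. (20), this gives $T\ge c_{10}M/\mu_-$.

**The term $\mu_+/m$.** Suppose that the eigenvalues of $PH$ lie in the disc $|1-\lambda|\le1-1/T$. Then $P$ is invertible, and the eigenvalues of $T^{-1}P^{-1}H^{-1}$ lie in the disc with diameter $[1/(2T-1),1]$. Hence $I-T^{-1}P^{-1}H^{-1}$ has spectral radius at most $1-1/(2T)$.

The map $(A,B)\mapsto(B^{-1},A^{-1})$ is a bijection onto the admissible pairs for the parameters $(1/M,1/\mu_+,1/\mu_-,1/m)$. These parameters satisfy the same two assumptions. Apply the first part to $T^{-1}P^{-1}$, defined as zero when $P$ is singular. We obtain $2T\ge c_{10}\mu_+/m$. The two bounds together give $T\ge c_2\tau$.

**Symmetric steps.** Put $\mu=2\mu_-$, fix a unit vector $v$, and take
$$A=\mu I-(\mu-m)vv^\top,\qquad B=\mu I+(M-\mu)vv^\top.$$
Since $d\ge M/m$, we have $\operatorname{Tr}A^{-1}\le2d/\mu=d/\mu_-$ and $\operatorname{Tr}B\le2d\mu\le d\mu_+$. The pair is therefore admissible, and it has $\kappa_1=M/m$. Applying Appendix C.5 to any successful symmetric realization gives $T\ge M/(2m)$. ■
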